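\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\VW}{\mathrm{Var}^{\mathrm{W}}_{\theta}}

\begin{document}
\title{Wasserstein efficiency without the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishimori and Matsuda proved that the Wasserstein estimator asymptotically attains the Wasserstein--Cramer--Rao bound in every location-scale family with finite variance. Their proof passes through the law of large numbers, the continuous mapping theorem and uniform integrability. We replace all three by one finite-sample inequality, which follows from symmetry and Jensen's inequality. No further assumption is needed, and the inequality also gives an explicit rate. We include short proofs of their characterization of exact attainment in one-parameter models.
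\end{abstract}

\section{Introduction}
Attainment of the classical Cramer--Rao bound can be exact or asymptotic. Exact attainment forces a regular one-parameter model to be an exponential family \cite{Wijsman}, whereas asymptotic attainment is achieved in much greater generality by maximum likelihood \cite{vV}.

Li and Zhao \cite{LZ} found a counterpart of the bound in Wasserstein geometry, with the mean squared gradient of an estimator in place of its variance. Nishimori and Matsuda \cite{NM} proved two theorems on its attainment. The first describes the equality case for one parameter, and the second establishes asymptotic attainment in location-scale families. Garc\'ia Trillos, Jaffe and Sen \cite{GJS} later characterized exact attainment for several parameters and studied projection estimators, and Jaffe et al.\ \cite{JYGS} studied general Z-estimators. Under regularity conditions, their asymptotic results give convergence in probability of the rescaled squared gradient. The second theorem of \cite{NM} also involves the derivative of the estimator's mean, and this is where its difficulty lies.

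The main contribution of this note is a simpler proof of that second theorem. Section~\ref{sec:review} fixes the notation. Section~\ref{sec:one} proves the first theorem and its corollary by the projection argument of \cite{LZ}; the gain there is only in brevity. Section~\ref{sec:ls}, which is independent of Section~\ref{sec:one}, proves the second theorem without any notion of stochastic convergence. No result of the papers above is used in the proofs.

\section{The Wasserstein--Cramer--Rao bound}\label{sec:review}
We recall the definitions of \cite{LZ}. Let $p(x;\theta)$ be a parametric density on $\mathbb{R}^d$, and write
\[
\langle a,b\rangle=\E_\theta[(\nabla_x a)^\top\nabla_x b].
\]
The Wasserstein score $\Phi_i(x;\theta)$ is the mean-zero solution of the continuity equation
\begin{equation}\label{ce}
\partial_{\theta_i}p+\nabla_x\cdot(p\nabla_x\Phi_i)=0.
\end{equation}
Multiplying by a function $a(x)$ and integrating by parts gives
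\begin{equation}\label{weak}
\partial_{\theta_i}\E_\theta[a]=-\int a\,\nabla_x\cdot(p\nabla_x\Phi_i)\,\mathrm{d}x=\langle a,\Phi_i\rangle .
\end{equation}
When $p$ is not smooth, \eqref{ce} means that the two ends of \eqref{weak} agree for all smooth compactly supported $a$.

The Wasserstein information matrix and the Wasserstein variance of a vector statistic $a$ are the Gram matrices
\[
G_W(\theta)=(\langle\Phi_i,\Phi_j\rangle)_{ij},\qquad \VW(a)=(\langle a_i,a_j\rangle)_{ij}.
\]
Throughout, $G_W$ refers to one observation. For a statistic of $n$ independent observations, gradients are taken in all $nd$ variables, and the Wasserstein--Cramer--Rao inequality reads
\[
\VW(a)\succeq\frac1n J^\top G_W(\theta)^{-1}J,\qquad J_{ij}=\partial_{\theta_i}\E_\theta[a_j].
\]
Following \cite{NM}, we call attainment of this bound Wasserstein efficiency.

\section{Exact efficiency in one-parameter models}\label{sec:one}
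Let $\theta$ range over an open interval, let $a$ be a scalar estimator with finite Wasserstein variance, and put $m(\theta)=\E_\theta[a]$. We keep the conventions implicit in \cite{NM}: the score $\Phi$ is unique, $0<G_W(\theta)<\infty$, and the computation \eqref{weak} is valid for $a$ (see Appendix~\ref{app}). Identities between functions of $x$ hold almost surely under $p(\cdot\,;\theta)$.

\begin{theorem}[{\cite[Theorem 1]{NM}}]\label{th1}
We have $\VW(a)\ge m'(\theta)^2/G_W(\theta)$, with equality exactly when $a=u(\theta)\Phi+v(\theta)$ for some numbers $u(\theta)$ and $v(\theta)$.
\end{theorem}
\begin{proof}
Put $u=m'/G_W$ and $r=a-m-u\Phi$. Since $\langle a,\Phi\rangle=m'$,
\[
\VW(a)-\frac{(m')^2}{G_W}=\langle r,r\rangle\ge0 .
\]
If equality holds, then $p\nabla_x r=0$. Hence $\Phi+r$ is also a mean-zero solution of \eqref{ce}, so $r=0$. Conversely, if $a=\tilde u\Phi+v$, then both sides of the inequality equal $\tilde u^2G_W$.
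\end{proof}

Uniqueness is used only to pass from $\nabla_x r=0$ to $r=0$. One may assume instead that $\{p>0\}$ is open and connected.

As in \cite{NM}, a model is an e-geodesic of the Otto metric \cite{Ay} if its score has the form $T(x)-c(\theta)$. In the next statement, ``regular'' means that $m'/G_W$ is continuous, and ``non-constant'' refers to each distribution of the model. Reparametrizations are $C^1$ with nonvanishing derivative.

\begin{corollary}[{\cite[Corollary 1]{NM}}]
In a regular model, a non-constant estimator $a$ is Wasserstein efficient at every $\theta$ exactly when a reparametrization turns the model into an e-geodesic and $a$ is an affine function of its score.
\end{corollary}
\begin{proof}
By the chain rule in \eqref{ce}, the score for the parameter $h(\theta)$ is $\Phi/h'$. Sufficiency therefore follows from Theorem~\ref{th1}. If $a$ is efficient, the preceding proof gives $a-m=u\Phi$ with $u=m'/G_W$ continuous, and $u$ never vanishes because $a$ is non-constant. Taking $h'=1/u$ makes the score equal to $a(x)-m(\theta)$.
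\end{proof}

\section{Asymptotic efficiency in location-scale families}\label{sec:ls}
Let $f$ be any density on $\mathbb{R}$ with mean zero and variance one, and consider the model
\begin{equation}\label{model}
x=\mu+\sigma z,\qquad z\sim f,\qquad \theta=(\mu,\sigma)\in\mathbb{R}\times(0,\infty).
\end{equation}
For smooth compactly supported $a$, differentiating $\E[a(\mu+\sigma z)]$ in $\mu$ and $\sigma$ gives $\E[a'(x)]$ and $\E[a'(x)z]$. Comparing with \eqref{weak}, we read off $\partial_x\Phi_\mu=1$ and $\partial_x\Phi_\sigma=z$, so that
\[
\Phi_\mu=x-\mu,\qquad \Phi_\sigma=\frac{(x-\mu)^2-\sigma^2}{2\sigma},\qquad G_W(\theta)=I_2 .
\]
Given $n\ge2$ independent observations $x_t=\mu+\sigma z_t$, the Wasserstein estimator $\hat\theta_W=(\hat\mu,\hat\sigma)$ sets the sample averages of both scores to zero. Thus
\[
\hat\mu=\bar x,\qquad \hat\sigma=\Big(\frac1n\sum_{t=1}^n(x_t-\bar x)^2\Big)^{1/2}.
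\]

\begin{theorem}[{\cite[Theorem 2]{NM}}]\label{th2}
In the model \eqref{model}, let $J_n=\partial_\theta\E_\theta[\hat\theta_W]$. Then
\[
D_n:=n\Big(\VW(\hat\theta_W)-\frac1nJ_n^\top G_W(\theta)^{-1}J_n\Big)\longrightarrow O\qquad(n\to\infty).
\]
\end{theorem}
\begin{proof}
Almost surely, the point $(x_1,\dots,x_n)$ is off the line $x_1=\dots=x_n$. Its coordinate along this line is $\sqrt n\,\hat\mu$, and its distance from the line is $\sqrt n\,\hat\sigma$. These two functions have orthonormal gradients, so $n\VW(\hat\theta_W)=I_2$. Next, $\hat\sigma=\sigma s$, where
\begin{equation}\label{pairs}
s^2=\frac1n\sum_{t}z_t^2-\bar z^2=\frac1{n^2}\sum_{t\ne t'}\frac{(z_t-z_{t'})^2}{2}.
\end{equation}
With $c_n=\E[s]\le\E[s^2]^{1/2}\le1$, we have $\E_\theta[\hat\theta_W]=(\mu,c_n\sigma)$ and hence $D_n=\operatorname{diag}(0,1-c_n^2)$.

Put $w=(z_1-z_2)^2/2$ and $q=z_1^2+z_2^2$. The first expression in \eqref{pairs} gives $\E[s^2\mid z_1,z_2]\le1+q/n$. Divide the second expression by $s$; its $n(n-1)$ terms then have the same expectation by symmetry. Therefore
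\begin{equation}\label{key}
c_n=\frac{n-1}{n}\,\E\Big[\frac ws\Big]\ \ge\ \frac{n-1}{n}\,\E\bigg[\frac{w}{\sqrt{1+q/n}}\bigg],
\end{equation}
by Jensen's inequality for the convex function $y\mapsto y^{-1/2}$, applied to $s^2$ with $z_1,z_2$ held fixed. By monotone convergence, the right side increases to $\E[w]=1$. Hence $c_n\to1$.
\end{proof}

The reduction to $c_n\to1$ is that of \cite{NM}, and the new step is \eqref{key}. The sum over pairs in \eqref{pairs} is the usual U-statistic form of the sample variance \cite{Hoeffding}. The device of isolating one term by symmetry and then applying Jensen's inequality to the denominator is borrowed from one-shot information theory; see Yassaee, Aref and Gohari \cite[proof of Theorem 2]{YAG}, and also \cite{Yassaee}.

It is worth comparing \eqref{key} with two standard ways of bounding $c_n$ from below. H\"older's inequality gives $c_n^2\ge\E[s^2]^3/\E[s^4]$, but this needs a fourth moment, which the theorem does not assume. Fatou's lemma gives $\liminf c_n\ge1$, but only after one quotes the law of large numbers for the variables $z_t^2$, which are merely integrable. That citation contains the analytic work. Indeed, $c_n\to1$ implies
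\[
\E[(s-1)^2]=2(1-c_n)-\frac1n\longrightarrow0,
\]
and so $n^{-1}\sum_t z_t^2=s^2+\bar z^2\to1$ in $L^1$. Thus the weak law for $z_t^2$ and the consistency of $\hat\sigma$, which are inputs in \cite{NM}, are consequences of \eqref{key}.

Since \eqref{key} holds for each $n$, it also bounds the distance from efficiency.

\begin{corollary}
For every $n\ge2$, the only nonzero entry of $D_n$ satisfies
\[
\frac1n\le1-c_n^2\le\frac3n+\E\Big[z^2\min\Big(2,\frac{z^2}{n}\Big)\Big].
\]
In particular, it is at most $(3+\E[z^4])/n$.
\end{corollary}
\begin{proof}
The lower bound follows from $c_n^2\le\E[s^2]=1-1/n$. For the upper bound, combine \eqref{key} with $\E[w]=1$ and $1-(1+y)^{-1/2}\le\min(1,y/2)$ for $y\ge0$:
\[
1-c_n^2\le2(1-c_n)\le\frac2n+\E\Big[w\min\Big(2,\frac qn\Big)\Big]\le\frac2n+2\,\E\Big[w\min\Big(2,\frac{z_1^2}n\Big)\Big].
\]
The last step uses the subadditivity of $\min(2,\cdot)$ and symmetry. Finally, $2\E[w\mid z_1]=z_1^2+1$ and $\E[\min(2,z_1^2/n)]\le1/n$.
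\end{proof}

\appendix
\section{Justification of \eqref{weak}}\label{app}
Section~\ref{sec:one}, like \cite{NM}, applies \eqref{weak} to an estimator that need not have compact support. A standard truncation shows that no boundary term appears; see \cite{GJS,JYGS} for systematic treatments of this point. Suppose that $a$ is locally Lipschitz, that $\langle a,a\rangle$ and $G_W$ are finite, that $\partial_\theta p$ is locally integrable, and that $m'=\int a\,\partial_\theta p\,\mathrm{d}x$ with absolute convergence.

By \eqref{ce} and mollification, $\int b\,\partial_\theta p\,\mathrm{d}x=\langle b,\Phi\rangle$ for every compactly supported Lipschitz function $b$. Choose a smooth compactly supported $\chi:\mathbb{R}^d\to[0,1]$ equal to one near the origin, and take
\[
b_k(x)=\chi(x/k^2)\,k\tanh(a(x)/k).
\]
Then $b_k\to a$ and $\nabla b_k\to\nabla a$ almost everywhere, while $|b_k|\le|a|$ and $\|\nabla b_k\|\le\|\nabla a\|+k^{-1}\sup\|\nabla\chi\|$. Dominated convergence on both sides gives $m'=\langle a,\Phi\rangle$.

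\end{document}
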